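# On the number of jacket heaters needed for model based control of the Vertical Gradient Freeze process

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-based designs for the Vertical Gradient Freeze (VGF) process use a one dimensional two-phase Stefan problem. This model presumes that the jacket heaters cancel the lateral heat loss at every height. This contribution determines how well $n$ heaters with fixed profiles can realise such a design in a cylinder with linear heat loss and no convection. The accuracy is measured uniformly in time. It covers the position of the phase boundary and the gradients on both sides, and it excludes further phase changes elsewhere.

For every regular reference whose phase boundary moves while the gradient jumps across it, the best accuracy lies between $c\,e^{-C\sqrt n}$ and $C\,e^{-c\sqrt n}$ for large $n$. The lower bound holds for arbitrary profiles and for powers of any size. The upper bound is attained by interleaved periodic heaters. Stacked heaters with bounded overlap reach only a power of $1/n$.

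## 1. Introduction

In the VGF process a melt is frozen from the bottom of a crucible upwards. The phase boundary should remain planar while its velocity and its temperature gradient follow prescribed values. Ecklebe et al. [1] design feedforward and feedback controls for this task, building on the power series parametrisation of [2, 3]. Their model is one dimensional because the jacket heaters, of which their plant has three, are assumed to insulate the crucible perfectly. The backstepping designs [4, 5] keep this assumption.

With finitely many heaters the assumption is problematic. The temperature has a kink at the phase boundary, and so has the lateral loss. The kink travels along the wall while the heaters stay in place. Travelling singularities are known to be approximated slowly by fixed linear spaces [9], which suggests that an accurate realisation needs very many heaters.

In several dimensions, the shape of the phase boundary has been treated numerically, by optimal control of the crucible temperature [6] and by localised heating [7]. Local null controllability of a one-phase problem with surface tension is proved in [8], for a control which is an arbitrary function on an open set. To the best of our knowledge, no bound is available that relates the tracking error to the number of heaters.

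### 1.1 Objective and structure of the paper

The aim is to find out how far the exact tracking of the one dimensional model carries over to $n$ jacket heaters. For regular references with a moving kink, it is shown that the accuracy $\varepsilon$ defined in Section 2.3 requires, and is achieved by, a number of heaters of order $\log^2(1/\varepsilon)$.

Section 2 introduces the model. Section 3 constructs the heaters, and Section 4 derives the matching lower bound. Section 5 collects the results, and Section 6 gives an outlook. The longer estimates are found in the appendices.

The construction uses the multiwavelets of Alpert [10] and the small far field of functions with vanishing moments [11]. Driving distant cells by one signal resembles the colouring used to recover operators from few matrix-vector products [12, 13]. Root-exponential rates obtained from geometrically graded scales go back to Newman [14].

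## 2. Modelling of the VGF process with jacket heaters

### 2.1 Plant

The notation follows [1], with $\circ\in\{\mathrm s,\mathrm l\}$ denoting the phase and $\delta_{\rm s}=-1$, $\delta_{\rm l}=1$. The melting temperature is set to zero. The crucible is $Q=B\times(0,H)$, where $B$ is the unit disc, and its ends are $\Gamma_{\rm s}=0$ and $\Gamma_{\rm l}=H$. The process time is $\vartheta$, and $\Sigma=\partial B\times(0,H)\times(0,\vartheta)$ is the wall.

Given the conductivities $k_\circ$, the diffusivities $\alpha_\circ$ and the latent heat $\rho_{\rm m}L$, the enthalpy $E$ and the Kirchhoff temperature $\Theta$ are

$$
(E,\Theta)=\begin{cases}(k_{\rm s}T/\alpha_{\rm s},\;k_{\rm s}T),&T<0,\\ (\rho_{\rm m}L+k_{\rm l}T/\alpha_{\rm l},\;k_{\rm l}T),&T>0,\end{cases}
$$

with $E\in[0,\rho_{\rm m}L]$ and $\Theta=0$ at $T=0$. The plant reads

$$
\begin{aligned}
\partial_tE&=\Delta\Theta &&\text{in }Q,\\
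\partial_\nu\Theta&=q-h(T-T_{\rm a})&&\text{on }\Sigma,\\
\partial_\nu\Theta&=u_\circ(t)&&\text{at }z=\Gamma_\circ .
\end{aligned}\tag{1}
$$

Herein, $h>0$ and the ambient temperature $T_{\rm a}$ are constants. The jacket heaters supply

$$
q(z,t)=\sum_{j=1}^n a_j(t)\,b_j(z),\tag{2}
$$

with profiles $b_j\in L_2(0,H)$ and powers $a_j\in L_2(0,\vartheta)$. The end heaters $u_\circ\in L_2(0,\vartheta)$ are free as well.

Solutions are weak solutions with $E\in L_2$ and $\Theta\in L_2(0,\vartheta;H^1(Q))$. Their existence for bounded data is classical [15]. The comparison principle is recalled in Appendix A.1.

### 2.2 Reference

Let $(T_{\rm r},\gamma_{\rm r})$ solve the one dimensional problem of [1] with inputs $u_{\circ,\rm r}$, and put $\tilde z=z-\gamma_{\rm r}(t)$. The plant starts in the reference state. It follows the reference exactly if $u_\circ=u_{\circ,\rm r}$ and $q$ equals

$$q_{\rm r}=h(T_{\rm r}-T_{\rm a}).$$

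Two assumptions are made.

**(R1) Regularity.** One has $\gamma_{\rm r}\in C^1([0,\vartheta];(0,H))$. In each phase, $T_{\rm r}$ is the restriction of a $C^3$ function $T_{\circ,\rm r}$. There is $c>0$ with $T_{\rm r}/\tilde z\ge c$ for $\tilde z\neq0$.

**(R2) Moving kink.** At some time in $(0,\vartheta)$, both $\dot\gamma_{\rm r}$ and the jump $G(t)=\partial_z(T_{\rm l,r}-T_{\rm s,r})(\gamma_{\rm r}(t),t)$ are non-zero.

The Stefan condition gives
$$k_{\rm l}G=(k_{\rm s}-k_{\rm l})\,\partial_zT_{\rm s,r}(\gamma_{\rm r},t)-\rho_{\rm m}L\dot\gamma_{\rm r}.$$
For the gallium arsenide data of [1] one has $k_{\rm s}<k_{\rm l}$, so every growth process satisfying (R1) also satisfies (R2).

Under (R2), fix a compact time interval in $(0,\vartheta)$ on which $\dot\gamma_{\rm r}G\ne0$. The range of $\gamma_{\rm r}$ on it is denoted by $I_*$. In the following, $c$ and $C$ are positive constants which depend only on the plant parameters and the reference.

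### 2.3 Tracking accuracy

A solution has **accuracy $\varepsilon$** if, for some $d\in(0,\varepsilon]$ and almost everywhere,

$$
|T-T_{\rm r}|\le\varepsilon d\quad\text{for }|\tilde z|\le d,\qquad\quad \tilde z\,T>0\quad\text{for }|\tilde z|>d.\tag{3}
$$

This expresses the process demands for weak solutions. By (R1), the phase boundary then lies within $C\varepsilon^2$ of the planned plane. The mean gradients over both halves of the layer are correct up to $2\varepsilon$.

Conversely, consider a classical solution in which one graph separates crystal and melt, with $\partial_z^2T$ bounded in each phase. Suppose its position and its one-sided gradients deviate from the reference by at most $\eta\le 1$. Then Taylor's formula gives (3) with $d=\sqrt\eta$ and $\varepsilon$ a multiple of $\sqrt\eta$.

## 3. Feedforward control with interleaved heaters

This section uses (R1) only and sets $u_\circ=u_{\circ,\rm r}$.

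### 3.1 Heater profiles

Let $K$ be large, and let $p=C_1K$ with an integer $C_1$ fixed below. For $0\le i\le K$, divide $(0,H)$ into cells of length $\ell_i=2^{-i}H/p$, and write $\ell=\ell_K$. Let $\Pi_i$ be the orthogonal projection onto the functions which are polynomials of degree less than $p$ on each cell of level $i$.

The loss $q_{\rm r}$ is Lipschitz in $z$. By Jackson's theorem [16], it is within $C\ell_i/p$ of such a polynomial on each cell. The Legendre projection has norm $O(\sqrt p)$ in $L_\infty$ [17]. Hence

$$
\|q_{\rm r}-\Pi_iq_{\rm r}\|_\infty\le Cp^{-1/2}\ell_i.\tag{4}
$$

For $i<K$ let $g_i=(\Pi_{i+1}-\Pi_i)q_{\rm r}$. Define $\tilde g_i(\cdot,t)$ as the $3\ell_i$-periodic function which equals $g_i(\cdot,t)$ on the level-$i$ cell containing $\gamma_{\rm r}(t)$ and on its two neighbours. The control is

$$
q=\Pi_0q_{\rm r}+\sum_{i<K}\tilde g_i.\tag{5}
$$

In other words, every third cell of a level is wired to the same heaters, and their powers are set to suit the cells near the phase boundary. Each $\tilde g_i$ lies in a fixed space of dimension $6p$. Thus (5) has the form (2) with $n\le p^2+6pK\le7p^2$.

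If $T_{\rm r}>T_{\rm a}$ throughout, no cooling is needed. Let $q_{\rm r}\ge q_0>0$, and subtract from $\Pi_0q_{\rm r}$ its means over the $p$ coarsest cells. Expand the remainder and all $\tilde g_i$ in cellwise Lagrange bases $b_j$ at Chebyshev points, whose Lebesgue constant is $O(\log p)$. By (4), the coefficients obey $|a_j|\le A_j$ with constants satisfying
$$\sum_jA_j|b_j|\le Cp^{-1}\log p\le q_0.$$
Now use
$$a_jb_j=(A_j+a_j)b_j^++(A_j-a_j)b_j^--A_j|b_j|.$$
This writes $q$ as a non-negative combination of the functions $b_j^\pm$, the indicators of the coarsest cells, and $q_0-\sum_jA_j|b_j|$. These are at most $16p^2$ non-negative profiles.

### 3.2 Response near the phase boundary

The mismatch is
$$q-q_{\rm r}=f+(\Pi_Kq_{\rm r}-q_{\rm r}),\qquad f=\sum_{i<K}f_i,\qquad f_i=\tilde g_i-g_i.$$
Each $f_i$ has three properties:

- It is bounded by $Cp^{-1/2}\ell_i$.
- It is orthogonal to the polynomials of degree less than $p$ on every level-$i$ cell.
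- It vanishes on all level-$i$ cells at distance less than $\ell_i$ from $\gamma_{\rm r}(t)$.

Let $w_\circ$ solve $\partial_tw_\circ=\alpha_\circ\Delta w_\circ$ in all of $Q$, with zero initial value, insulated ends and $k_\circ\partial_\nu w_\circ+hw_\circ=f$ on $\Sigma$. Separation of variables gives $w_\circ=\sum_iw_{\circ,i}$, where

$$
w_{\circ,i}(x,z,t)=\int_0^t\mathcal W(x,\tau)\int_0^H\mathcal N(z,z',\alpha_\circ\tau)\,f_i(z',t-\tau)\,\mathrm dz'\,\mathrm d\tau .
$$

Herein, $\mathcal N$ is the Neumann heat kernel of $(0,H)$, and $\mathcal W$ is a constant times the integral over $\partial B$ of the Robin heat kernel of $B$. That kernel is dominated by the Neumann kernel of $B$, whose Gaussian bound [18] yields $0\le\mathcal W\le C\tau^{-1/2}$.

Consider a level-$i$ cell $Z$ with

$$
\operatorname{dist}(z,Z)^2+\tau\ge c\,\ell_i^2.\tag{6}
$$

The kernel $\mathcal N$ is a sum of reflected Gaussians, and no reflection of $z$ is closer to $Z$ than $z$ itself. Hence, as functions of $z'$, both $\mathcal N$ and $\partial_z\mathcal N$ are holomorphic and $O(\ell_i^{-2})$ in a complex $c'\ell_i$-neighbourhood of $Z$. By Bernstein's theorem [16], they are within $C\ell_i^{-2}e^{-cp}$ of polynomials of degree less than $p$ on $Z$.

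By orthogonality, all cells satisfying (6) together contribute at most $Ce^{-cp}/\ell_i$ to the inner integral and to its $z$-derivative. This is used in two ways.

Firstly, let $|\tilde z|\le\ell_i/2$. Every cell on which $f_i(\cdot,t-\tau)\neq0$ satisfies $\operatorname{dist}(z,Z)+C\tau\ge\ell_i/2$, because $\dot\gamma_{\rm r}$ is bounded. So (6) holds for all of them, and
$$|w_{\circ,i}|+|\partial_zw_{\circ,i}|\le Ce^{-cp}/\ell_i.$$

Secondly, for arbitrary $z$, condition (6) holds whenever $\tau\ge\ell_i^2$. The remaining times contribute at most $C\ell_i\|f_i\|_\infty\le Cp^{-1/2}\ell_i^2$ to $w_{\circ,i}$.

Choose $C_1$ such that $e^{-cp}\le\ell^5$ for large $K$. Summation over $i$ gives

$$
|w_\circ|\le Cp^{-1/2}\tilde z^2+C\ell^4\ \text{ everywhere},\qquad |w_\circ|+|\partial_zw_\circ|\le C\ell^4\ \text{ for }|\tilde z|\le\ell.\tag{7}
$$

### 3.3 Error bound

For small $\eta>0$, Appendix A.2 provides functions $T^\pm(z,t)$ with planar phase boundaries $\gamma^\pm$ such that

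$$
\begin{gathered}
\eta\le\pm(T^\pm-T_{\rm r})\le C\eta,\qquad|\gamma^\pm-\gamma_{\rm r}|\le C\eta,\\
\pm(\partial_tE^\pm-\partial_z^2\Theta^\pm)\ge\eta,\qquad \pm(\partial_\nu\Theta^\pm-u_{\circ,\rm r})\ge0\ \text{ at }\Gamma_\circ .
\end{gathered}\tag{8}
$$

The differential inequality holds in the sense of distributions.

Take $\eta=C_2p^{-1/2}\ell$, with $C_2$ so large that $h\eta\ge\|\Pi_Kq_{\rm r}-q_{\rm r}\|_\infty$. Let $\zeta$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $[-1,1]$. Put $\hat w=\zeta(\tilde z/\ell)\,w_\circ$ where $\delta_\circ\tilde z>0$.

For large $K$ one has $\eta\ll\ell$. Hence $\hat w$ vanishes near $\gamma^\pm$, and by (7) and (R1) the functions $T^\pm+\hat w$ have the same phases as $T^\pm$. The cut-off produces the residual
$$(\partial_t-\alpha_\circ\Delta)\hat w=O(\ell^2)=o(\eta).$$
On the wall, $k_\circ\partial_\nu\hat w+h\hat w=f$, since $f$ vanishes wherever $\zeta\ne1$. The initial and end data are not changed by $\hat w$.

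Therefore $T^++\hat w$ is a supersolution and $T^-+\hat w$ is a subsolution of (1). Comparison yields

$$
|T-T_{\rm r}|\le Cp^{-1/2}\,(\ell+\tilde z^2).\tag{9}
$$

Summarising, for large $K$ condition (3) holds with $d=\varepsilon=\sqrt\ell\le2^{-K/2}$, while $n\le16C_1^2K^2$.

## 4. Lower bound for arbitrary heaters

Assume (R1) and (R2), and consider any solution of (1), (2) with small accuracy $\varepsilon$. Let $I\subset I_*$ be an interval on which the profiles span a space of dimension at most $m$. The heater flux will be shown to contain a matrix of large rank.

### 4.1 Heat balance of the error

Let $v=T-T_{\rm r}$. Choose a smooth $\zeta_0$ which is zero on $(-\infty,-1]$ and one on $[1,\infty)$. Set $\zeta_{\rm l}=\zeta_0(\tilde z/d)$ and $\zeta_{\rm s}=1-\zeta_{\rm l}$, and define

$$
F_\circ(\psi)=\iint\zeta_\circ\,(q-q_{\rm r})\,\psi\,\mathrm dz\,\mathrm dt .
$$

The norm $\|\psi\|_j$ is the supremum of all derivatives of order at most $j$ over the set $\{\delta_\circ\tilde z\ge-d\}$.

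Test the difference of the two weak formulations with $\zeta_\circ\Phi(x)\psi(z,t)$. Here $\Phi$ is smooth and radial, and $\psi$ vanishes at $z=\Gamma_\circ$ and at $t=\vartheta$. Move all derivatives onto the test function.

In the layer $|\tilde z|\le d$, the two solutions can be in different phases only for $|\tilde z|\le C\varepsilon d$. Integrated in $z$ over the layer, the enthalpy error is therefore $O(\varepsilon d)$, and the error in $\Theta$ is $O(\varepsilon d^2)$. These errors multiply $\partial_t\zeta_\circ=O(1/d)$ and $\partial_z^2\zeta_\circ=O(1/d^2)$, respectively. The wall term in the layer is smaller still. Outside the layer the phases agree, so

$$
\begin{aligned}
2\pi\Phi(1)F_\circ(\psi)={}&-k_\circ\int v\,\big[\Phi\,(\alpha_\circ^{-1}\partial_t+\partial_z^2)\psi+\psi\Delta\Phi\big]
+\big(k_\circ\Phi'(1)+h\Phi(1)\big)\int_\Sigma v\psi\\
&+k_\circ\int_{z=\Gamma_\circ}v\,\Phi\,\partial_\nu\psi+O\big(\varepsilon\|\Phi\|_{C^2}\|\psi\|_2\big).
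\end{aligned}\tag{10}
$$

All integrals on the right extend over $\{\delta_\circ\tilde z>d\}$.

**A bound independent of the powers.** Take $\Phi=(1-|x|^2)^2$. Then $\Phi(1)=\Phi'(1)=0$ and $\Delta\Phi+16\Phi\ge4$. Take
$$\psi=e^{16\alpha_\circ t}\,\mathcal D\big(z,z_1,\alpha_\circ(\vartheta-t)\big),$$
where $\mathcal D$ is the Dirichlet heat kernel of $(0,H)$ and $z_1$ is a fixed point in the opposite phase at time $\vartheta$. On the support of $\zeta_\circ$, this function is smooth and vanishes at $t=\vartheta$. Moreover, $(\alpha_\circ^{-1}\partial_t+\partial_z^2)\psi=16\psi$ and $\partial_\nu\psi\le0$ at $\Gamma_\circ$.

Thus (10) states that $\int v\,\mathrm d\mathfrak m=O(\varepsilon)$ for a positive measure $\mathfrak m$ of bounded mass, whose interior density is at least $4k_\circ\psi$. By (3), $T$ has one sign on the region of integration. Consequently $\int|T|\,\mathrm d\mathfrak m\le C$.

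Fix a compact rectangle $\mathcal R\subset(0,H)\times(0,\vartheta)$ whose interior contains $I_*$ times the time interval of Section 2.2. Since $\psi\ge c$ on $\mathcal R$, it follows that $\int_{B\times\mathcal R}|v|\le C$.

**Radial modes.** Let $\mu$ be a positive root of $k_\circ\mu J_1(\mu)=hJ_0(\mu)$. By the standard Bessel asymptotics, these roots have bounded gaps and satisfy $|J_0(\mu)|\ge c\mu^{-1/2}$. For $\Phi=J_0(\mu|x|)/J_0(\mu)$, the wall term in (10) vanishes. Hence, for $\psi$ supported in $\mathcal R$,

$$
|F_\circ(\psi)|\le C\mu^3\big(\|\mathcal L_\mu\psi\|_0+\varepsilon\|\psi\|_2\big),\qquad \mathcal L_\mu=\mu^2-\alpha_\circ^{-1}\partial_t-\partial_z^2.\tag{11}
$$

The smallest root gives, in particular,

$$
|F_\circ(\psi)|\le C\|\psi\|_2.\tag{12}
$$

### 4.2 Point evaluations contained in the heater flux

Let $z_*$ be the midpoint of $I$. Let $\Lambda\ge4/|I|^2$ be large, and put $\omega=\Lambda^{3/2}$. Fix smooth functions $\kappa_0,\chi_0\ge0$ supported in $[-1,1]$, with $\kappa_0=1$ on $[-\frac12,\frac12]$ and $\int\chi_0=1$.

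For a point $z_0$ with $|z_0-z_*|\le2/\Lambda$, let $t_0$ be the time in the interval of Section 2.2 with $\gamma_{\rm r}(t_0)=z_0$. Set
$$\kappa(z)=\kappa_0\big(\sqrt\Lambda\,(z-z_*)\big),\qquad\chi(t)=\omega\,\chi_0\big(\omega(t-t_0)\big).$$

Consider functions

$$
\varphi(z)=P\Big(\tanh\frac{z-z_*}{2\ell}\Big),\qquad \Lambda^{-9/8}\le\ell\le\Lambda^{-1},\tag{13}
$$

where $P$ is a polynomial with $P(\pm1)=0$ and $|P|\le\Lambda^{1/8}$ on the complex disc $|s|\le3$. Define

$$
\mathcal M(z_0,\varphi)=\frac1{hG(t_0)}\iint q\,\chi\,\kappa\,\varphi''\,\mathrm dz\,\mathrm dt .
$$

Appendix B derives the following from (11) and (12). If $\varepsilon\le\Lambda^{-152}$, then

$$
|\mathcal M(z_0,\varphi)|\le C\Lambda^7,\qquad\quad|\mathcal M(z_0,\varphi)-\varphi(z_0)|\le C\Lambda^{-1/4}\ \text{ if }|z_0-z_*|\le2\ell.\tag{14}
$$

Thus $q$ must exhibit the kink to every test function whose scale reaches the phase boundary. On the other hand, $\kappa$ is supported in $I$. By (2), every matrix with entries $\mathcal M(z_0,\varphi)$, indexed by points and test functions, has rank at most $m$.

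### 4.3 Rank estimate

Let $R=1050$ and $\Lambda=R^{8K}$ for a large integer $K$. For $1\le j\le K$, put $s_j=\frac14+\frac j{4K}$ and

$$
P_j(s)=\frac{(1-s^2)\,s^K}{(1-s_j^2)\,s_j^K}\prod_{j'\ne j}\frac{s-s_{j'}}{s_j-s_{j'}} .
$$

Since
$$\prod_{j'\neq j}|s_j-s_{j'}|\ge\frac{(K-1)!}{(8K)^{K-1}}\ge(8e)^{1-K},$$
one obtains

$$
|P_j(s)|\le(350\,|s|)^K\qquad\text{for }|s|\le3.\tag{15}
$$

For $1\le i\le K$ let $\ell_i=\Lambda^{-1}R^{-i}$. Let $\varphi_{ij}$ be the function (13) built from $P_j$ and $\ell_i$, which is admissible by (15). Define the points
$$z_{ij}=z_*+2\ell_i\operatorname{artanh}s_j\in(z_*,z_*+2\ell_i).$$
These points and functions satisfy:

- For $i=i'$, the value $\varphi_{i'j'}(z_{ij})$ is one if $j=j'$ and zero otherwise.
- For $i>i'$, the argument of $P_{j'}$ is at most $1/R$, so $|\varphi_{i'j'}(z_{ij})|\le3^{-K}$.

Suppose that $\varepsilon\le\Lambda^{-152}$, and form the $K^2\times K^2$ matrix $\boldsymbol M=\big(\mathcal M(z_{ij},\varphi_{i'j'})\big)$. Replace its blocks with $i=i'$ by identity matrices and its blocks with $i>i'$ by zero. The result $\boldsymbol M_0$ is triangular with determinant one. By (14), for large $K$,

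$$
\|\boldsymbol M-\boldsymbol M_0\|\le K^2\big(3^{-K}+C\Lambda^{-1/4}\big)\le e^{-K},\qquad\|\boldsymbol M_0\|\le\Lambda^8 .
$$

Since $\boldsymbol M$ has rank at most $m$, all but at most $m$ singular values of $\boldsymbol M_0$ are bounded by $e^{-K}$. If $m<K^2$, taking the product of the singular values gives
$$1\le R^{64Km}\,e^{-K(K^2-m)}.$$
In either case, $K^2\le500\,m$.

Finally, choose the least sufficiently large $K$ with $K^2>500\,m$ and $R^{8K}\ge4/|I|^2$. Then $\varepsilon\le\Lambda^{-152}$ is impossible. Summarising,

$$
\varepsilon\ge c\,|I|^{C}\,e^{-C\sqrt m}.\tag{16}
$$

## 5. Results

Let $\varepsilon_n$ be the infimum of the accuracies (3) attainable in (1), (2). The infimum is taken over all choices of $n$ profiles, their powers and the end heaters.

**Theorem 1.** *Under (R1) and (R2),*

$$
c\,e^{-C\sqrt n}\le\varepsilon_n\le C\,e^{-c\sqrt n}.
$$

*The lower bound holds for all $n$, and the upper bound for all sufficiently large $n$. The upper bound needs only (R1) and is attained with a flux $q$ bounded independently of $n$. If $T_{\rm r}>T_{\rm a}$ throughout, it is attained with non-negative profiles and powers.*

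*Proof.* The lower bound is (16) with $I=I_*$ and $m=n$. The remaining claims follow from Section 3 with $K=\lfloor\sqrt n/(4C_1)\rfloor$. ∎

A feedback law started in the reference state also produces inputs of the form (2). Hence no controller, even with complete state information, beats the lower bound. In particular, no finite set of jacket heaters tracks both the planar boundary and its gradients exactly while keeping the two phases intact.

The arrangement of the heaters matters as much as their number.

**Theorem 2.** *Assume (R1) and (R2). Suppose that each of the $n$ profiles vanishes outside an interval, and that no height belongs to more than $m$ of these intervals. Then every attainable accuracy satisfies*

$$
\varepsilon\ge c\,n^{-C}e^{-C\sqrt m}.
$$

*For large $n$, the accuracy $Cn^{-1/2}$ is attained by $n$ equal zones with constant profiles.*

*Proof.* The end points of the intervals cut $I_*$ into at most $2n+1$ pieces. On the interior of the longest piece, at most $m$ profiles are non-zero, so (16) applies.

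For the second claim, let $q$ be the mean of $q_{\rm r}$ on each zone. Then $\|q-q_{\rm r}\|_\infty\le C/n$. The barriers (8) give $|T-T_{\rm r}|\le C/n$, which implies (3) with $d=n^{-1/2}$ and $\varepsilon=Cn^{-1/2}$. ∎

Thus stacked heaters with bounded overlap require a power of $1/\varepsilon$ many circuits, whereas the interleaved heaters (5) require only $O(\log^2(1/\varepsilon))$.

## 6. Conclusion and outlook

For regular references with a moving kink, the one dimensional design of [1] can be realised by $n$ jacket heaters with accuracy $\exp(-\Theta(\sqrt n))$, and no better. The optimal order is reached without cancelling the loss pointwise to that accuracy. It suffices that the mismatch has many vanishing moments at the scale of its distance from the phase boundary.

The constants in the two exponents do not match, and the bounds give no useful number for a plant with three heaters. The construction also assumes that fine profiles can be imposed directly on the wall, so a crucible of finite thickness needs a separate analysis. Finally, the lower bound uses the gradient requirement in (3). Whether planarity alone can be achieved with substantially fewer heaters remains open.

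## Appendix A. Comparison

### A.1 Comparison principle

The duality argument of [19] is adapted to the wall condition. Let $\bar E,\bar\Theta,\bar T$ be the differences between a weak subsolution and a weak supersolution with ordered initial enthalpies. Then $\bar\Theta=\bar\alpha\bar E$ with a bounded $\bar\alpha\ge0$. On $\Sigma$ one has $h\bar T=\bar h\bar\Theta$, where $0<h_0\le\bar h\le h_1$.

Choose smooth $\alpha_\epsilon\ge\epsilon$ with $\|\bar E(\bar\alpha-\alpha_\epsilon)/\sqrt{\alpha_\epsilon}\|_{L_2}\to0$ as $\epsilon\to0$. For smooth, compactly supported $\varrho_1,\varrho_2\ge0$, solve

$$
\partial_t\Psi+\alpha_\epsilon\Delta\Psi=-\varrho_1,\qquad\partial_\nu\Psi+h_1\Psi=\varrho_2\ \text{ on }\Sigma,\qquad\Psi(\vartheta)=0,
$$

with insulated ends. The solution is non-negative and bounded independently of $\epsilon$. Multiplication by $\Delta\Psi$ shows that $\|\sqrt{\alpha_\epsilon}\,\Delta\Psi\|_{L_2}$ is bounded as well. Testing with $\Psi$ gives

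$$
\int\bar E\varrho_1+\int_\Sigma\bar\Theta\varrho_2\le(h_1-h_0)\,\sup\Psi\int_\Sigma\bar\Theta^++o(1).
$$

For $\varrho_1=0$ and $\varrho_2\le1$ one has $\Psi\le1/h_1$. Hence $\int_\Sigma\bar\Theta^+\le(1-h_0/h_1)\int_\Sigma\bar\Theta^+$, so $\bar\Theta\le0$ on $\Sigma$. The choice $\varrho_2=0$ now gives $\bar E\le0$.

### A.2 Barriers

By (R1), there are $\beta,c_0>0$ such that
$$\partial_zT_{\rm r}+\beta\tilde z^2\ge2c_0,\qquad 2\beta\,|\Gamma_\circ-\gamma_{\rm r}|\ge1+\sup|\partial_z^2T_{\circ,\rm r}|,$$
with the supremum taken over a neighbourhood of the closed phase. Put $\sigma(t)=\pm\eta e^{\lambda_0t}/c_0$ and $y=\tilde z+\sigma$, and define

$$
T^\pm=T_{\circ,\rm r}(z+\sigma,t)+\sigma\beta y^2\qquad\text{for }\delta_\circ y\ge0 .
$$

For small $\eta$, this function has the sign of $y$, so $\gamma^\pm=\gamma_{\rm r}-\sigma$. The mean value theorem gives $c_0\le(T^\pm-T_{\rm r})/\sigma\le C$. The end conditions in (8) follow from the second requirement on $\beta$.

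The residual of $T_{\circ,\rm r}$ at distance $|\sigma|$ beyond an end is $O(|\sigma|)$. Hence, in each phase,

$$
\frac{\partial_tT^\pm-\alpha_\circ\partial_z^2T^\pm}{\sigma}\ge\lambda_0c_0-C-C\lambda_0|\sigma|,
$$

where $C$ does not depend on $\lambda_0$. Choosing $\lambda_0$ large and then $\eta$ small gives the differential inequality of (8) within the phases.

At $\gamma^\pm$ the one-sided gradients equal those of the reference. By the Stefan condition, the singular part of $\partial_tE^\pm-\partial_z^2\Theta^\pm$ is $\rho_{\rm m}L\dot\sigma$ times a Dirac measure. It has the required sign.

## Appendix B. Moment estimates

Put $\xi=\delta_\circ(z-z_0)$, and assume $\varepsilon\le\Lambda^{-152}$. Since $d\le1/\omega$, one has $\xi\ge-C/\omega$ wherever $\chi\ne0$ and $\delta_\circ\tilde z\ge-d$. All estimates below refer to this set.

### B.1 Exponentials

It is shown first that, for every fixed $A>0$ and all large $\Lambda$,

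$$
|F_\circ(\chi\kappa e^{-\lambda\xi})|\le C_A\big(\Lambda^{-A}+\varepsilon\Lambda^9\big)\qquad\text{for }\Lambda\le\lambda\le\Lambda^{5/4}.\tag{B.1}
$$

Fix an integer $M\ge2A+15$. Near $\lambda^2$, the squares of the roots $\mu$ have gaps of size $O(\lambda)=o(\omega)$. Hence there are roots $\mu_1,\dots,\mu_M$ such that $x_j=\mu_j^2-\lambda^2$ satisfies $|x_j-j\omega|\le\omega/4$. Let $\pi_j$ be the Lagrange polynomials for the nodes $x_j$.

Expand
$$e^{-\xi\sqrt{\lambda^2+x}}=\sum_{i\ge0}c_i(z)\,x^i.$$
Then $(\partial_z^2-\lambda^2)c_i=c_{i-1}$, with $c_{-1}=0$. Cauchy's estimate on $|x|=\lambda^2/2$ gives
$$|\partial_z^rc_i|\le C_A\,\lambda^{r-2i}e^{-\lambda\xi/2}\qquad(i<M,\ r\le2).$$

With $S=-\alpha_\circ^{-1}\partial_t$, define

$$
\psi_j=\sum_{i<M}c_i(z)\,(x_j+S)^i\,\pi_j(-S)\,\chi .
$$

Lagrange interpolation of $x\mapsto(x+S)^i$ at $x=-S$ shows that $\sum_j(x_j+S)^i\pi_j(-S)$ is one for $i=0$ and zero for $0<i<M$. Hence
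$$\sum_j\psi_j=\chi e^{-\lambda\xi}.$$

Furthermore, $\mathcal L_{\mu_j}=(x_j+S)-(\partial_z^2-\lambda^2)$. The sum therefore telescopes:

$$
\mathcal L_{\mu_j}\psi_j=c_{M-1}\,(x_j+S)^M\pi_j(-S)\chi=O\big(\lambda^{-2(M-1)}\omega^{M+1}\big)=O\big(\Lambda^{3-(M-1)/2}\big).
$$

Herein it is used that $\pi_j$ is a polynomial in $x/\omega$ with bounded coefficients. In the same way, $\|\kappa\psi_j\|_2\le C_A\omega^3$.

Where $\kappa'\ne0$, one has $\xi\ge\Lambda^{-1/2}/4$. The commutator $[\mathcal L_{\mu_j},\kappa]\psi_j$ thus carries the factor $e^{-\sqrt\Lambda/8}$ and is negligible. Since $\mu_j^3\le C_A\Lambda^{15/4}$, applying (11) to each $\kappa\psi_j$ and summing proves (B.1).

### B.2 Proof of (14)

**Reference part.** Cauchy's estimates and $P(\pm1)=0$ give
$$|\varphi|\le C\Lambda^{1/8}e^{-|z-z_*|/\ell},\qquad|\varphi^{(r)}|\le C\Lambda^{1/8}\ell^{-r}\quad(r\le4).$$
Integrate by parts twice in $z$. The distribution $\partial_z^2q_{\rm r}$ is a bounded function plus $hG(t)$ times the Dirac measure at $\gamma_{\rm r}(t)$. The terms containing derivatives of $\kappa$ are exponentially small. Hence

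$$
\begin{aligned}
\iint q_{\rm r}\chi\kappa\varphi''&=h\int\chi\,G\,\varphi(\gamma_{\rm r})\,\mathrm dt+O(\Lambda^{1/8}\ell)\\
&=hG(t_0)\varphi(z_0)+O(\Lambda^{-1/4}).
\end{aligned}\tag{B.2}
$$

The last step uses $\Lambda^{1/8}/(\ell\omega)\le\Lambda^{-1/4}$.

**Error part.** It remains to estimate $F_{\rm s}(\chi\kappa\varphi'')+F_{\rm l}(\chi\kappa\varphi'')$. By (12), each term is $O(\omega^3\ell^{-2}\Lambda^{1/8})=O(\Lambda^7)$. Together with (B.2), this proves the first bound in (14).

Now let $|z_0-z_*|\le2\ell$. With $Y=e^{-\xi/\ell}\in(0,2]$, one has

$$
\varphi=U(Y)=P\Big(\delta_\circ\frac{1-aY}{1+aY}\Big),\qquad a=e^{-\delta_\circ(z_0-z_*)/\ell}\le e^2 .
$$

On the disc $|Y-1|\le21/20$ one has $\operatorname{Re}(aY)\ge-\frac12$, so the argument of $P$ has modulus at most $3$. Thus $U$ is holomorphic and bounded by $\Lambda^{1/8}$ there.

Let $U_N$ be its Taylor polynomial at $Y=1$ of degree $N=\lceil200\ln\Lambda\rceil$. On $[0,2]$, the remainder $U-U_N$ and its first four derivatives are
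$$O\big(\Lambda^{1/8}N^4(20/21)^N\big)=O(\Lambda^{-8}).$$
By (12), the remainder contributes $O(\omega^3\ell^{-2}\Lambda^{-8})=O(\Lambda^{-1})$ to $F_\circ(\chi\kappa\varphi'')$.

Written in powers of $Y$, the coefficients of $U_N$ have absolute sum at most $2^{N+1}\Lambda^{1/8}$. Therefore $\partial_z^2U_N(Y)$ is a combination of the functions $e^{-\lambda\xi}$ with
$$\lambda=i/\ell\in[\Lambda,\Lambda^{5/4}],\qquad 1\le i\le N,$$
whose coefficients have absolute sum at most $\Lambda^{142}$. By (B.1) with $A=143$ and $\varepsilon\le\Lambda^{-152}$, this part also contributes $O(\Lambda^{-1})$.

Adding both phases to (B.2) yields the second bound in (14).
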